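# A Nearly Tight Lower Bound for a Large-Update Interior-Point Method with Arbitrary Descent Steps on $P_*(\kappa)$-LCPs of Large Handicap

Claude

*Autonomous unpublished manuscript*

**Abstract** The large-update method of Zangiabadi, Sayadi Shahraki and Mansouri solves the Cartesian $P_*(\kappa)$ linear complementarity problem over a symmetric cone of rank $r$ in $O((1+2\kappa)\sqrt r\log r\log\frac r\varepsilon)$ iterations. The method leaves the step size free. For large $r$ and $r^{25}\le\kappa\le 2^{r^{1/10}}$, we construct a problem over the nonnegative orthant and a starting point such that the first barrier update takes $\Omega(\kappa\sqrt r/\log^{22}\kappa)$ iterations for *every* sequence of step sizes that does not increase the proximity function. If the proximity threshold is at most $\log_2\kappa$ and $e^{-\sqrt r}\le\varepsilon\le1$, the whole run takes $\Omega(\kappa\sqrt r\log\frac r\varepsilon/\log^{22}\kappa)$ iterations.

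**Keywords** Cartesian $P_*(\kappa)$ property · Linear complementarity problem · Large-update method · Kernel function · Step size · Lower bound

## 1 Introduction

Kojima et al. [1] extended interior-point methods (IPMs) to $P_*(\kappa)$ linear complementarity problems (LCPs), and Luo and Xiu [2] carried the theory over to symmetric cones. Let $\mathcal J$ be a product of simple Euclidean Jordan algebras, of total rank $r$, with cone of squares $\mathcal K$. The Cartesian $P_*(\kappa)$ symmetric cone LCP asks for
$$x\in\mathcal K,\qquad s=\mathcal A(x)+d\in\mathcal K,\qquad\langle x,s\rangle=0,$$
where, with $t^+=\max\{t,0\}$, the linear map $\mathcal A$ satisfies
$$\langle x,\mathcal A(x)\rangle\ge-4\kappa\sum_\nu\langle x^{(\nu)},\mathcal A(x)^{(\nu)}\rangle^+\quad\text{for all }x\in\mathcal J.\tag{1}$$
The least such $\kappa\ge 0$ is the handicap. When all factors are one-dimensional, this is the ordinary $P_*(\kappa)$-LCP in $r$ variables.

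Large-update IPMs based on kernel functions were developed in [3, 4] and applied to these problems in [5, 6]. Zangiabadi, Sayadi Shahraki and Mansouri [7] used the kernel of Choi and Lee [8],
$$\psi(t)=\frac{t^2-1}2+\frac{e^{p(t^{-q}-1)}-1}{pq},\qquad p,q\ge1.\tag{2}$$
With $p=\log r$, $q=1$, a fixed update parameter $\theta$ and a threshold $\tau=O(r)$, they proved that each barrier update costs $O((1+2\kappa)\sqrt r\log r)$ iterations. Their proof uses a short default step, but their algorithm allows any step size.

Two facts suggest that better step sizes might give a much better bound. First, the default step comes from a series of worst-case estimates. Second, Ma, Végh and Vladu [9] recently showed that on the orthant a short-step method reduces the duality gap by a constant factor in $O(r^{9/8}\sqrt{1+\kappa})$ iterations. Linear dependence on $\kappa$ is therefore not inherent in Newton's method.

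The iteration lower bounds of Todd and Ye [10], Deza et al. [11] and Allamigeon et al. [12] concern linear optimization, where $\kappa=0$. The examples in [13, 14] show that the handicap can be large, which does not by itself force many iterations. To our knowledge, no earlier result shows that the factor $\kappa\sqrt r$ is needed when the step sizes are arbitrary.

We prove that for descent steps and $r^{25}\le\kappa\le2^{r^{1/10}}$ this factor is needed, up to powers of $\log\kappa$. For each $\tau=O(r)$ we give one instance on which the first update costs
$$\Omega\big(\kappa\sqrt r/\log^{22}\kappa\big)$$
iterations. If $\tau\le\log_2\kappa$, every update down to accuracy $e^{-\sqrt r}$ costs that much. The instance does not depend on the step sizes. The bound thus covers the default step, backtracking, exact line search, and the best sequence of descent steps chosen with full knowledge of the instance.

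The difficulty is that the barrier pushes a small scaled coordinate $v_i$ back with the force $-\psi'(v_i)$. A descent rule may let this force grow to order $r$ and use it to offset the second-order error of long steps. To prevent this, we build a chain of $O(\log r)$ coordinates that act as springs. Unless very many steps are taken, each spring is compressed, and its recoil compresses the next one with twice the guaranteed force. The last force would be impossibly large. A feedback term makes the contributions of the springs to the handicap add rather than multiply.

Two ingredients are borrowed. Writing maxima as complementarity conditions is standard in reductions from games [15]. Repeated reflection, which produces exponentially many linear pieces, is used for example in [16].

## 2 Preliminaries

### 2.1 The Large-Update Algorithm Over the Nonnegative Orthant

Let $s=Mx+d$ with $M\in\mathbb R^{r\times r}$. For $x,s>0$ and $\mu>0$ put
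$$v_i=\sqrt{x_is_i/\mu},\qquad\Psi(v)=\sum_i\psi(v_i),\qquad g=-\psi',\qquad g_i=g(v_i).$$
The algorithm of [7] starts from a strictly feasible point with $\mu=1$ and $\Psi\le\tau$. While $r\mu\ge\varepsilon$, it performs an *outer iteration*: it replaces $\mu$ by $(1-\theta)\mu$ and then takes *steps* until $\Psi\le\tau$.

A step of size $\alpha>0$ adds to $(x,s)$ the unique solution of
$$\Delta s=M\Delta x,\qquad s_i\Delta x_i+x_i\Delta s_i=\alpha\mu v_ig_i\quad(1\le i\le r),\tag{3}$$
and must keep $x,s>0$. Throughout, $\Delta$ denotes the actual change in one step, including the factor $\alpha$. We write $\hat v_i$ for the value of $v_i$ after the step.

**Lemma 1** *Let $E_i=\frac14v_i^2(\Delta x_i/x_i-\Delta s_i/s_i)^2$. Then*
$$\hat v_i^2=v_i^2+\alpha v_ig_i+\Delta x_i\Delta s_i/\mu=(v_i+\alpha g_i/2)^2-E_i.\tag{4}$$
*In particular, $-E_i\le\Delta x_i\Delta s_i/\mu\le\alpha^2g_i^2/4$.*

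*Proof* Expand $\hat v_i^2=v_i^2(1+\Delta x_i/x_i)(1+\Delta s_i/s_i)$. By (3), $\Delta x_i/x_i+\Delta s_i/s_i=\alpha g_i/v_i$. □

### 2.2 Assumptions and Properties of the Kernel Function

Fix $\theta\in(0,1)$ and $\tau_0>0$. We assume that $\tau,\kappa,L$ and an integer $J$ satisfy
$$0<\tau\le\tau_0r,\qquad\kappa\ge r^{25},\qquad\log_2\kappa\le L\le r^{1/10},\qquad1\le J\le r/L^3.\tag{5}$$
Asymptotic notation refers to $r\to\infty$, so that also $L\to\infty$. It is uniform in everything except $\theta$ and $\tau_0$. We always take $r$ sufficiently large.

We allow any kernel $\psi\in C^2(0,\infty)$ and number $\lambda\in[1/L,1)$ such that

- **(K1)** $\psi(1)=\psi'(1)=0$, $\psi''\ge1$, and $\psi'(t)\le t$ for $t\ge1$;
- **(K2)** $g(\lambda)\le r^2$, and $\psi''(t)\le L(1+g(t))$ for $\lambda\le t\le1$.

A run of the algorithm is *admissible* if $v_i\ge\lambda$ for all $i$ at all iterates. Nothing else is assumed about its step sizes.

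Conditions (K1) and (K2) give $|g|\le r^2$ on $[\lambda,L]$. Define
$$\chi(t)=\frac1{1+g(t)^+}.$$
This function is strictly increasing on $[\lambda,1]$ and equals $1$ on $[1,\infty)$. By (K2), $\log\chi$ is $L$-Lipschitz on $[\lambda,\infty)$.

**Lemma 2** *Let $\psi$ be the kernel (2), let $\Lambda=1+2(\log r)/p$, and suppose $4pq\Lambda^2\le L$. Then (K1) and (K2) hold for the $\lambda<1$ with $\psi(\lambda)=r^{3/2}$. Every run whose steps do not increase $\Psi$ is admissible.*

*Proof* With $F(t)=t^{-q-1}e^{p(t^{-q}-1)}$ we have
$$\psi'=t-F,\qquad\psi''=1+F\,\big(pq\,t^{-q-1}+(q+1)t^{-1}\big),$$
which gives (K1). The definition of $\lambda$ yields $e^{p(\lambda^{-q}-1)}\le2pq\,r^{3/2}\le r^2$, so $\lambda^{-1}\le\lambda^{-q}\le\Lambda\le L$. Hence $g(\lambda)\le2pq\Lambda^2r^{3/2}\le r^2$. On $[\lambda,1]$ we have $F\le1+g$, so $\psi''\le4pq\Lambda^2(1+g)$.

By [7, Theorem 2], $\Psi\le2(\tau+r)/(1-\theta)$ after each update of $\mu$. If the steps do not increase $\Psi$, then $\Psi\le r^{3/2}$ throughout, and hence $v_i\ge\lambda$. □

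## 3 A Hard $P_*(\kappa)$-LCP

In this section we introduce two building blocks, assemble the instance, and bound its handicap.

### 3.1 Gates and Folds

We describe $x$ and $s$ as affine functions of $r$ auxiliary variables. Each variable $z$ comes with one complementary pair, called its *gate*. For affine functions $\ell_1,\ell_2$ of the variables and a weight $\omega\ge1$, the notation
$$z\doteq_\omega\max\{\ell_1,\ell_2\}$$
means that this pair is $x=\omega(z-\ell_1)$, $s=\omega(z-\ell_2)$. We abbreviate $\max\{\ell,-\ell\}$ to $|\ell|$. A dot denotes the derivative along a given direction in the space of the variables.

**Lemma 3** *A gate has the following properties.*

(i) *If $x,s>0$ and $v\le L$, then $0<z-\max\{\ell_1,\ell_2\}\le L\sqrt\mu/\omega$.*

(ii) *Along any direction, $\dot x\dot s\ge-\omega^2(\dot\ell_1-\dot\ell_2)^2/4$. If $\dot x\dot s\le\pi^2$ for some $\pi\ge0$, then*
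$$\min\{\dot\ell_1,\dot\ell_2\}-\pi\le\dot z\le\max\{\dot\ell_1,\dot\ell_2\}+\pi.$$

(iii) *If $z\doteq_1|\ell|$, then every step satisfies $|\Delta\ell|\le\frac zv\big(\sqrt E+\alpha|g(v)|\big)$.*

*Proof* Part (i) says that $0<\min\{x,s\}\le\sqrt{xs}$. Part (ii) follows from $\dot x\dot s=\omega^2(\dot z-\dot\ell_1)(\dot z-\dot\ell_2)$.

For (iii), scale so that $\mu=1$. Then $z^2=\ell^2+v^2$, and (3) reads $z\Delta z-\ell\Delta\ell=\alpha vg(v)/2$. Therefore
$$\sqrt E=\frac{|z\Delta\ell-\ell\Delta z|}v=\frac{|v\Delta\ell-\alpha\ell g(v)/2|}z.$$
The claim follows because $|\ell|\le z$. □

A *fold* of $\ell$ with depth $n$, unit $\delta$ and weight $\omega$ consists of $n$ new variables
$$f_i\doteq_\omega|f_{i-1}-2^{n-i}\delta|\quad(1\le i\le n),\qquad\text{where }f_0=\ell.$$
We write $f_n=\mathrm{Fold}(\ell;n,\delta,\omega)$.

**Lemma 4** (i) *Suppose $0\le\ell\le2^n\delta$ and the gates of the fold satisfy $x,s>0$ and $v\le L$. Then $f_n$ is within $nL\sqrt\mu/\omega$ of the distance from $\ell$ to the nearest odd multiple of $\delta$.*

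(ii) *Along any direction, the products $\dot x\dot s$ of the first $i$ gates sum to $\omega^2(\dot f_i^2-\dot\ell^2)$.*

*Proof* If the recursion held exactly, then by induction $f_i$ would be the distance from $\ell$ to the nearest odd multiple of $2^{n-i}\delta$. Each map in the recursion is 1-Lipschitz, so the errors from Lemma 3(i) add up. The sum in (ii) telescopes. □

### 3.2 The Construction

Let $\beta=(1-\theta)^{-1/2}$ and $\delta_j=\beta^{-j}$, so that $\mu=\delta_j^2$ in the $j$-th outer iteration. Define $u_0>1$ by $r\psi(u_0)=\tau$. By (K1), $u_0\le1+\sqrt{2\tau_0}$. Put
$$u_1=\tfrac{2+\beta}3u_0,\qquad u_2=\tfrac{1+2\beta}3u_0,\qquad\rho=\tfrac12\sqrt r,$$
$$K=\sqrt\kappa/L^6,\qquad W=L^5,\qquad n=\lceil\log_2K\rceil,\qquad R=\lceil2\log_2r\rceil,$$
$$h=L^{-5/4},\qquad\eta=L^{-5/2},\qquad H_k=h-6k\eta,\qquad D_k=2^{-k}L^{-9/8}r^{-1/2}.$$
By (5),
$$K\ge r^{11},\qquad K\eta\ge r^{10.75},\qquad n,R\le L,\qquad nL/W=o(\eta),\qquad H_k\ge h/2\ \ (k\le R).\tag{6}$$
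For $1\le k\le R$, let $\lambda_k\in[\lambda,1)$ solve $\chi(\lambda_k)=2LD_{k-1}$. If there is no solution, put $\lambda_k=\lambda$.

The instance has four parts.

**Bulk.** For $1\le i\le m$ there is a variable $t_i$ with the pair $x=s=t_i$. The average of the $t_i$ is denoted by $\bar t$.

**Brake.** This is the fold $\mathrm{Fold}(K\bar t;n',\delta_J,1)$, where $n'=\lceil\log_2(K(u_0+1)/\delta_J)\rceil$.

**Selector.** Put $S_0=0$. For $1\le j\le J$ let
$$S_j\doteq_K\max\{S_{j-1},\ \rho(\bar t-u_1\delta_j)\},$$
and write $\xi_j=S_j-S_{j-1}$.

**Chains.** There is one chain for each $j\in\{1,\dots,J\}$, and we omit the index $j$ from its variables. It begins with a fold of $\xi_j$, from which we define
$$y_0=\mathrm{Fold}(\xi_j;n,\delta_j,W)-\delta_j/2.$$
It continues with the *stages* $k=1,\dots,R$:
$$\begin{aligned}
a_k&\doteq_1\max\{0,\ K(y_k+y_{k-1}-(H_k+2\eta)\delta_j)\},\\
b_k&=\mathrm{Fold}(a_k+\delta_j;\,n,\delta_j,W),\\
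c_k&\doteq_1|b_k|,\\
y_k&\doteq_W\max\{0,\ (\lambda_k+h)\delta_j-c_k-2a_k\}.
\end{aligned}\tag{7}$$
The gate of $c_k$ is the $k$-th spring.

The last three parts contain $O(JL^2)=o(r)$ variables. We choose $m=r-o(r)$ so that the total is $r$.

### 3.3 The $P_*(\kappa)$ Property and the Starting Point

Fix a direction. Let $\Pi=\sum_i(\dot x_i\dot s_i)^+$, let $\Pi_j$ be the part of this sum that belongs to chain $j$, and put $\pi_j=(\dot\xi_j^2+\Pi_j)^{1/2}$. The next lemma shows that the gain $K$ does not accumulate from stage to stage.

**Lemma 5** *One has $\sum_j\pi_j^2\le3\Pi$. In chain $j$, for all $k$,*
$$|\dot y_k|\le5\pi_j,\qquad|\dot a_k|\le11K\pi_j,\qquad|\dot b_k|,|\dot c_k|\le|\dot a_k|+\pi_j.$$

*Proof* Put $\zeta=\rho\dot{\bar t}$. Since $m\ge\rho^2$, we have $\zeta^2\le\sum_i\dot t_i^2\le\Pi$. The products of the selector sum to
$$K^2\sum_j\dot\xi_j(\dot S_j-\zeta)=\frac{K^2}2\Big(\sum_j\dot\xi_j^2+(\dot S_J-\zeta)^2-\zeta^2\Big).\tag{8}$$
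This sum is at most $\Pi$. Hence $\sum_j\dot\xi_j^2\le2\Pi$, and the first claim follows.

Lemma 4(ii) gives $|\dot y_0|\le\pi_j$. Since the product of the $k$-th spring is $\dot c_k^2-\dot b_k^2$, it also gives $\dot b_k^2,\dot c_k^2\le\dot a_k^2+\Pi_j$.

Assume $|\dot y_{k-1}|\le5\pi_j$, and suppose that $|\dot y_k|>5\pi_j$. After reversing the direction if necessary, $\dot y_k>5\pi_j$, so $\dot y_k+\dot y_{k-1}>0$. Lemma 3(ii) for the gate of $a_k$ gives $\dot a_k\ge-\pi_j$. Consequently
$$-\dot c_k-2\dot a_k\le|\dot a_k|-2\dot a_k+\pi_j\le4\pi_j.$$
Lemma 3(ii) for the gate of $y_k$ now gives $\dot y_k\le5\pi_j$, a contradiction. Thus $|\dot y_k|\le5\pi_j$ for all $k$. Finally, Lemma 3(ii) gives $|\dot a_k|\le10K\pi_j+\pi_j$. □

**Proposition 1** *The pairs above parametrize a set $\{(x,s):s=Mx+d\}$, where $M$ is a $P$-matrix with the $P_*(\kappa)$ property. This set contains a point with $x,s>0$ and $x_is_i=u_0^2$ for all $i$.*

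*Proof* If $\Pi=0$, then all $\dot t_i$ vanish, and by Lemmas 5 and 4(ii) so do the derivatives of all other variables. In particular, $\dot x=0$ forces the direction to be zero. So $x$ is an invertible affine function of the variables, and $s=Mx+d$ for some $M$ and $d$. Moreover, every $\dot x\ne0$ has $\Pi>0$, which means that $M$ is a $P$-matrix.

We bound $\sum_i\dot x_i\dot s_i$ from below, part by part.

- The bulk contributes a nonnegative amount.
- The brake and the selector each contribute at least $-K^2\Pi$, by Lemma 4(ii) and (8).
- The first fold of chain $j$ and each of its stages contribute at least $-O(W^2K^2\pi_j^2)$, by Lemmas 3(ii), 4(ii) and 5.

Therefore
$$\sum_i\dot x_i\dot s_i\ge-O(RW^2K^2)\,\Pi\ge-O(\kappa/L)\,\Pi\ge-4\kappa\Pi,$$
which is (1).

For given values of $\ell_1,\ell_2$, a gate has a unique $z>\max\{\ell_1,\ell_2\}$ with $xs=u_0^2$, and this $z$ is continuous in $\ell_1,\ell_2$. We may thus solve the gates in the order listed, except for the loop in each stage. There, take a trial value $y_k\ge0$ and solve for $a_k,b_k,c_k$, which are positive. The product $W^2y_k(y_k-(\lambda_k+h)\delta_j+c_k+2a_k)$ is continuous in $y_k$, vanishes at $0$, and tends to infinity. So it equals $u_0^2$ at some $y_k>0$, and there both factors are positive. □

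We start the algorithm at this point. It lies on the central path, and $\Psi=r\psi(u_0)=\tau$ for $\mu=1$.

## 4 Analysis and Complexity of the Algorithm

In this section we first show that the brake keeps the steps small. We then study one stage, follow a pulse along a chain, and count the iterations.

Fix an admissible run. By (3), the $t_i$ remain equal to each other. Their common scaled value $u=\bar t/\sqrt\mu$ satisfies
$$\Delta u=-\alpha\psi'(u)/2.\tag{9}$$
Call an outer iteration *regular* if, just after the update of $\mu$, all $v_i\le L$ and $u_2\le u\le\beta(u_0+1)$.

In Sections 4.1–4.3 we fix a regular outer iteration $j\le J$ that has finitely many steps. We divide all variables and constant terms by $\delta_j$, so that we may take $\mu=\delta_j=1$.

### 4.1 Bound of the Step Size During an Outer Iteration

By convexity, $\psi(u_1)\ge\frac{u_1-1}{u_0-1}\psi(u_0)\ge\frac{2+\beta}3\psi(u_0)$. Since $m=r-o(r)$, we have $\Psi\ge m\psi(u)>\tau$ whenever $u\ge u_1$. So the outer iteration continues at least until $u$ first drops below $u_1$. We call this initial part the *sweep*.

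The *time* between two iterates is the sum of the step sizes between them. By (9) and (K1), each step of the sweep decreases $u$ by $\Theta(\alpha)$.

**Lemma 6** *Throughout the sweep, $v_i\le L$ for all $i$ and $\alpha\le r^{-9}$. Moreover, $K^2\sum\alpha^2=O(r^{5.4})$, where the sum is over the sweep.*

*Proof* Consider a step that starts with all $v_i\le L$, so that all $|g_i|\le r^2$. Let $f_1,\dots,f_{n'}$ be the variables of the brake. Let $\mathcal E=\sum E_i$ and $\Phi=\sum v_i^2\le r^{1.2}$, both summed over the brake.

Lemma 4(i) gives $f_{n'}\le1+n'L\le rL$. Since $v_i\ge1/L$, Lemma 3(iii) yields
$$|\Delta f_{n'-1}|\le rL^2(\sqrt{\mathcal E}+\alpha r^2).$$
By Lemmas 4(ii) and 1,
$$K^2(\Delta u)^2\le(\Delta f_{n'-1})^2+\mathcal E,\qquad\mathcal E\le\Phi-\hat\Phi+\alpha r^3+\alpha^2r^5,$$
where $\hat\Phi$ is the new value of $\Phi$. Combine these inequalities with $|\Delta u|=\Theta(\alpha)$. The terms in $\alpha^2$ on the right total $O(r^{7.4}\alpha^2)=o(K^2\alpha^2)$. Hence, for a constant $C$,
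$$K^2\alpha^2\le Cr^{2.4}\big(\Phi-\hat\Phi+\alpha r^3\big).\tag{10}$$

In particular, $K^2\alpha^2\le Cr^{3.6}+Cr^{5.4}\alpha$, which implies $\alpha\le r^2/K\le r^{-9}$. By (4), $\hat v_i\le v_i+\alpha g_i/2\le\max\{v_i,2\}\le L$. The first two claims follow by induction. The sweep takes time $O(1)$, so summing (10) gives the last claim. □

For a step of the sweep, put $\pi=\alpha r^{5/2}$. Apply Lemma 5 to the direction given by this step. By Lemma 1, $3\Pi\le\pi^2$. Hence in chain $j$,
$$|\Delta y_k|\le5\pi,\qquad|\Delta a_k|\le11K\pi,\qquad|\Delta b_k|,|\Delta c_k|\le|\Delta a_k|+\pi.\tag{11}$$
Lemma 6 and (6) then give
$$\pi^2\le\alpha r^{-4},\qquad\sum_{\text{sweep}}(\Delta a_k)^2=O(r^{10.4})=o(K\eta).\tag{12}$$

### 4.2 Behavior of One Stage

From now on, all iterates belong to the sweep and all stages belong to chain $j$. Let $w_k$ be the value of $v$ at the $k$-th spring. Then $c_k^2=b_k^2+w_k^2$, so $w_k\le c_k\le w_k+b_k$.

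Lemmas 4(i) and 3(i) give
$$b_k=\operatorname{dist}(a_k,2\mathbb Z)+o(\eta)\quad\text{if }a_k\le4K\eta,\tag{13}$$
$$y_k\le\eta\quad\text{if }w_k\ge\lambda_k+h.\tag{14}$$
The next lemma says that a spring recovers freely when the input of its stage is low.

**Lemma 7** *At an iterate with $y_{k-1}\le\eta$, the following hold.*

(i) *$a_k\le1$.*

(ii) *If $w_k\le\lambda_k$, then $y_k>H_k$.*

(iii) *A step of the sweep from this iterate has $|\Delta w_k|\le\eta$. If $g(w_k)\ge1$, it has $\Delta w_k\ge\alpha g(w_k)/3$.*

*Proof* Suppose first that $y_k\le H_k$. The gate of $a_k$ has $x=a_k$ and $s\ge K\eta$, so $a_k\le L^2/(K\eta)=o(\eta)$. By (13), $b_k=o(\eta)$. Hence
$$H_k\ge y_k>\lambda_k+h-w_k-o(\eta).$$
Since $H_k\le h-6\eta$, this forces $w_k>\lambda_k$, which proves (ii). By (11), this gate has $|\Delta s|\le21K\pi$. So (3) gives
$$|\Delta a_k|\le\frac{21K\pi a_k+\alpha Lr^2}{K\eta}\le22\pi.$$

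Suppose next that $y_k>H_k$. Since $H_k>L/W$, Lemma 3(i) gives $\lambda_k+h-c_k-2a_k>0$, so $a_k\le1$. The gate of $y_k$ has $x=Wy_k\ge L$, so $s\le x$ and $v\le x$. By (3), $|\Delta s|\le|\Delta x|+\alpha r^2$. Dividing by $W$,
$$|\Delta y_k+\Delta c_k+2\Delta a_k|\le|\Delta y_k|+\pi.$$
By (11), $|\Delta c_k+2\Delta a_k|\le11\pi$, and therefore $|\Delta a_k|\le12\pi$.

In both cases (i) holds, and $\Delta b_k,\Delta c_k=O(\pi)$ by (11). By (4) and (12),
$$\hat w_k^2=w_k^2+\alpha w_kg(w_k)+O(\alpha r^{-4}).$$
As $w_k\ge1/L$ and $\alpha|g(w_k)|\le r^{-7}$, we have $\hat w_k=(1+o(1))w_k$. Dividing $\hat w_k^2-w_k^2$ by $\hat w_k+w_k$ gives
$$\Delta w_k=\big(\tfrac12+o(1)\big)\alpha g(w_k)+o(\alpha),$$
which proves (iii). □

### 4.3 Propagation of a Pulse

Put $\phi=\rho(u-u_1)$. Each step decreases $\phi$ by $\Theta(\alpha\sqrt r)=o(\eta)$. For each integer $i\ge1$ with $2i\le\rho(u_2-u_1)$, the iterates with $2i-1\le\phi\le2i$ form a *window*. The windows are disjoint, and there are $\Omega(\sqrt r)$ of them.

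**Definition 1** A *$k$-pulse* in a window is a pair of its iterates, $A$ before $B$, such that

1. $y_k\ge H_k$ at $A$;
2. $y_k\le\eta$ at $B$ and at all later iterates of the window;
3. the time from $A$ to $B$ is at most $D_k$;
4. the time from $B$ to the last iterate of the window is at least $20LD_k$.

**Lemma 8** *Every window contains a $0$-pulse.*

*Proof* In a window, $u\le u_2<\beta u_1$. So the second arguments in the gates of $S_1,\dots,S_{j-1}$ are negative. By Lemma 3(i), $0\le S_{j-1}\le JL/K$ and $\xi_j=\phi+o(\eta)$. Lemma 4(i) then gives
$$y_0=\phi'+o(\eta),\qquad\text{where }\phi'=\phi-2i+\tfrac12\in[-\tfrac12,\tfrac12].$$
Let $A$ be the last iterate with $\phi'\ge h+\eta$, and let $B$ be the first with $\phi'\le0$. Conditions 1 and 2 hold.

The time from $A$ to $B$ is $O(h/\sqrt r)=o(D_0)$. The time left after $B$ is $\Omega(1/\sqrt r)$, whereas $20LD_0=o(1/\sqrt r)$. □

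Put
$$N_0=\frac{K^2\eta^2}{100L^4}=\frac\kappa{100L^{21}}.$$
We first show that a pulse traversed in few steps compresses the next spring.

**Lemma 9** *Let $1\le k\le R$. Suppose a window has at most $N_0$ steps and contains a $(k-1)$-pulse $(A,B)$. Then $g(w_k)\ge1/D_{k-1}$ at some iterate from $A$ to $B$.*

*Proof* We consider only the steps from $A$ to $B$, and omit the index $k$ from $a,b,c,w$. At $A$, (7) gives $a\ge K(H_{k-1}-H_k-2\eta)=4K\eta$. At $B$, Lemma 7(i) gives $a\le1$.

A *cell* is an interval $[l,l+1]\subseteq[K\eta,4K\eta]$ with $l\in\mathbb Z$. There are at least $2K\eta$ cells. Call a step *long* if $|\Delta a|>1/8$. The interval covered by $a$ in a long step meets at most $|\Delta a|+2=O((\Delta a)^2)$ cells. By (12), at least $K\eta$ cells are met by no long step.

Take such a cell $[l,l+1]$. Consider the iterates strictly between the last one with $a\ge l+1$ and the next one with $a\le l$. They all have $l<a<l+1$. The first has $a\ge l+7/8$, and the last has $a\le l+1/8$. By (13), $b\le2$ at these iterates, and $b$ changes by at least $1/2$ from the first to the last.

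Different cells give disjoint sets of steps. We thus obtain a set of steps with $\sum|\Delta b|\ge K\eta/2$, each starting with $c/w\le1+2/w\le3L$. Let $E$ refer to the spring. By Lemma 3(iii),
$$\sum\sqrt E\ge\frac{K\eta}{6L}-r^2D_{k-1}\ge\frac{K\eta}{7L}.$$
There are at most $N_0$ steps, so the Cauchy–Schwarz inequality gives $\sum E\ge2L^2$.

On the other hand, $g(w)\ge0$ only if $w\le1$, and $\alpha|g(w)|\le1$. So (4) implies $E\le w^2-\hat w^2+2\alpha g(w)^+$. Summing from $A$ to $B$,
$$2L^2\le L^2+2D_{k-1}\max g(w)^+,$$
and the claim follows. □

The recoil of the compressed spring produces a pulse whose time bound is half as large.

**Lemma 10** *Under the assumptions of Lemma 9, the window contains a $k$-pulse.*

*Proof* Write $w=w_k$ and $D=D_{k-1}$. By (4), $\hat w\le w+\alpha g(w)^+/2$. Since $\log\chi$ is nondecreasing and $L$-Lipschitz, and $L\alpha g(w)^+\le1$,
$$\chi(\hat w)\le\chi(w)\big(1+L\alpha g(w)^+\big)\le\chi(w)+L\alpha.$$
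By Lemma 9, $\chi(w)\le D$ at some iterate from $A$ to $B$. Hence $\chi(w)\le D+LD\le2LD$ at $B$. As $w\ge\lambda$ and $2LD<1$, the equation defining $\lambda_k$ has a solution, and $w\le\lambda_k$ at $B$.

If $w\le\lambda_k+2h$, then $\chi(w)\le2LDe^{2Lh}=(2+o(1))LD=o(1)$. Thus $w<1$ and $g(w)\ge1/(3LD)\ge1$. From $B$ to the end of the window, Lemma 7(iii) applies and gives
$$|\Delta w|\le\eta,\qquad\text{and}\qquad\Delta w\ge\frac\alpha{9LD}\ \text{ whenever }w\le\lambda_k+2h.\tag{15}$$

By (15) and condition 4, the window has a first iterate $B'$ after $B$ with $w\ge\lambda_k+h$. It is reached within time $9LD$ of $B$. The time left after $B'$ is therefore at least $11LD\ge20LD_k$. By (15), $w\ge\lambda_k+h$ at all later iterates of the window. So (14) gives $y_k\le\eta$ from $B'$ on.

Let $A'$ be the last iterate from $B$ to $B'$ with $w\le\lambda_k$. By Lemma 7(ii), $y_k>H_k$ at $A'$. From $A'$ to $B'$, the value $w$ rises by at most $h+2\eta\le2h$. By (15), this takes time at most $18LhD\le D/2=D_k$. Hence $(A',B')$ is a $k$-pulse. □

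### 4.4 Iteration Bound

**Proposition 2** *In an admissible run, every regular outer iteration $j\le J$ has at least $\kappa\sqrt r/L^{22}$ steps.*

*Proof* We may assume that the number of steps is finite. Suppose some window has at most $N_0$ steps. By Lemmas 8 and 10, it contains an $(R-1)$-pulse. Lemma 9 then gives an iterate with
$$g(w_R)\ge1/D_{R-1}=2^{R-1}/D_0>r^2.$$
This contradicts $w_R\ge\lambda$ and (K2). So each of the $\Omega(\sqrt r)$ windows has more than $\kappa/(100L^{21})$ steps. □

We can now state the main result.

**Theorem 1** *For every $\theta\in(0,1)$ and $\tau_0>0$ there is $r_0$ with the following property. Let $r\ge r_0$, let (5) hold, and let $\psi$ and $\lambda\in[1/L,1)$ satisfy (K1) and (K2). Then there are an LCP with an $r\times r$ $P$-matrix of handicap at most $\kappa$, and a valid starting point on its central path, such that in every admissible run:*

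(a) *the first outer iteration has at least $\kappa\sqrt r/L^{22}$ steps;*

(b) *if $\tau\le L$, the same holds for every outer iteration $j\le J$ that the run performs.*

*Proof* Take the instance and starting point of Proposition 1. By Proposition 2, it suffices to check regularity.

After the first update, every $v_i$ equals $\beta u_0$. This number is at most $L$ and lies in $[u_2,\beta(u_0+1)]$, which proves (a).

Let $\tau\le L$. By (K1), $\psi(t)\ge(t-1)^2/2$, so $u_0=1+o(1)$. At the end of any outer iteration $\Psi\le L$, and hence $v_i\le1+\sqrt{2L}$ and $|u-1|\le\sqrt{2L/m}=o(1)$. After the next update, $v_i\le L$ and $u=\beta+o(1)$. Since $u_2=(1+2\beta)/3+o(1)$ and $\beta>1$, that outer iteration is regular. This proves (b). □

**Corollary 1** *Consider the algorithm of [7] with $p=\log r$, $q=1$, fixed $\theta$, and $1\le\tau\le\tau_0r$. Let $r$ be large, $r^{25}\le\kappa\le2^{r^{1/10}}$ and $e^{-\sqrt r}\le\varepsilon\le1$. There are a $P_*(\kappa)$-LCP of rank $r$ and a starting point such that, for all step sizes that do not increase $\Psi$, the first outer iteration has at least $\kappa\sqrt r/(\log_2\kappa)^{22}$ steps. If $\tau\le\log_2\kappa$, the total number of steps is*
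$$\Omega\left(\frac{\kappa\sqrt r}{\log^{22}\kappa}\,\log\frac r\varepsilon\right).$$

*Proof* Take $L=\log_2\kappa$. Here $\Lambda=3$ and $4pq\Lambda^2=36\log r\le25\log_2r\le L$, so Lemma 2 applies. Let $J=\Theta(\log(r/\varepsilon))$ be the number of updates needed to reach $r\mu<\varepsilon$. Then $J=O(\sqrt r)$, so $J\le r/L^3$. Now apply Theorem 1. □

*Remark 1* Other moderate values of the kernel parameters do not help. If $p$ and $q$ are bounded by a fixed power of $\log\kappa$, Lemma 2 applies with $L=(\log\kappa)^{O(1)}$, provided that $L\le r^{1/10}$. Theorem 1 then gives the lower bound $\kappa\sqrt r/(\log\kappa)^{O(1)}$.

*Remark 2* In the range of Corollary 1, the lower bound for one update exceeds the short-step bound $O(r^{9/8}\sqrt{1+\kappa})$ of [9] by a factor of at least $\kappa^{0.47}$. In the worst case, this large-update method is therefore slower than a short-step method, even with optimally chosen descent steps.

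## 5 Concluding Remarks

We have shown that, for $r^{25}\le\kappa\le2^{r^{1/10}}$, no choice of descent steps improves the cost per update proved in [7] by more than a power of $\log\kappa$. For $\tau\le\log_2\kappa$ and $e^{-\sqrt r}\le\varepsilon\le1$, the same is true of the total iteration bound. The example uses only the nonnegative orthant, the simplest cone covered by [7].

We have not tried to optimize the exponents 22 and 25, and three cases remain open. First, the construction says nothing about small handicaps. Second, for thresholds of order $r$ the lower bound is proved only for the first update. Third, the bound weakens as the kernel becomes steeper, so it does not rule out a gain from kernels whose parameters grow like a power of $\kappa$.
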